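# The Price of the Greedy Gap in Linear Bandits with Sparse Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic linear bandits in $\mathbb R^d$ whose actions have at most $H$ nonzero entries. For general action sets, Wang et al. (2026) compete with the support chosen by the greedy algorithm. They obtain regret $\tilde O(H\sqrt T+d^2/\Delta^2)$, where $\Delta$ is the smallest margin of a greedy step, and they ask for bounds that are uniform in the gap. We determine the minimax regret as a function of $d,H,T$ and $\Delta$, up to logarithmic factors. It is
$$H\sqrt T+\min\Big\{\sqrt{dHT},\ \frac{d+H^2}{\Delta^2}\Big\}.$$
Thus $d^2$ can be lowered to $d+H^2$ and no further, even with unlimited computation. For learners that do not inspect exponentially many supports, $\sqrt{dHT}$ is replaced by $T$, so they have no sublinear gap-independent bound. Both lower bounds are unconditional and hold on convex instances where greedy is exactly optimal. The $H^2$ term comes from a code that adaptive measurements cannot distinguish from a uniformly random sign vector. The same code shows that estimating the optimal value of a linear bandit can be as hard as learning its whole parameter.

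## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector and observes a noisy linear function of it [2]. Many allocation problems also limit the number of nonzero entries of this vector. The learner must then choose a support as well as the values on it. Since the best support is hard to compute, the usual benchmark is the support built by the greedy algorithm.

**Linear Bandits with Sparse Actions.** Wang, Chi, Liu, Ye and Chiasserini [1] introduced this model. Their algorithms APSEE-G and AG-FGTS identify the greedy support during a warm-up and then solve an $H$-dimensional problem on it. The regret is $\tilde O(H\sqrt T)+C^G_{\rm gap}$. With unit-norm actions and parameters and the best-conditioned exploration basis, their warm-up term $C^G_{\rm gap}$ is $\tilde O(d^2/\Delta^2)$. Their lower bound $\Omega(H\sqrt T)$ does not address this term.

**Regret against Greedy.** Lin, Li and Chen [3] prove a lower bound of order $\log T/\Delta^2$ when every marginal gain is a separate arm. Kong et al. [4] prove one for Thompson sampling with semi-bandit feedback. Tajdini, Jain and Jamieson [5] give minimax bounds for submodular rewards against a noise-tolerant version of greedy.

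**Estimating Optimal Values.** In our model, a greedy step compares the optimal values of several linear problems. On an $n$-dimensional Euclidean ball, Maiti, Xu and Jamieson [6] estimate the optimal value to accuracy $\varepsilon$ from $O(n/\varepsilon^2)$ samples. This is a factor $n$ fewer than finding a good action requires. They suggest value estimation as a general ingredient of efficient exploration.

**Motivation.** The warm-up term of [1] dominates until $T$ is of order $d^4/(H^2\Delta^4)$, and it diverges as $\Delta\to0$. Section 6 of [1] poses a gap-independent or gap-adaptive bound as an open problem. For the greedy benchmark, the question is:

*How small can the warm-up term be, and can the dependence on the gap be removed?*

**Table 1.** Regret against the greedy support, with logarithmic factors omitted and $W=(d+H^2)/\Delta^2$.

| Reference | Learner | Upper bound | Lower bound |
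|---|---|---|---|
| Wang et al. [1] | AG-FGTS | $H\sqrt T+d^2/\Delta^2$ | $H\sqrt T$ (no gap condition) |
| Theorems 2 and 3 | Unrestricted | $H\sqrt T+\min\{\sqrt{dHT},W\}$ | Matching |
| Theorems 2 and 4 | Subexponentially many supports | $H\sqrt T+\min\{T,W\}$ | Matching |

**Contributions.**

- We prove that the warm-up cost $(d+H^2)/\Delta^2$ is information-theoretically necessary (Theorem 3 and Corollary 1).
- We attain this cost on every compact action set containing the origin. The algorithm needs neither $\Delta$ nor the exploration assumption of [1] (Theorems 1 and 2).
- We show that, without exponential search, regret is linear for the first $\Omega((d+H^2)/\Delta^2)$ rounds (Theorem 4).
- We show that a Lipschitz optimal-action map removes the $H^2$ term (Proposition 1). This separates two geometries that have the same warm-up bound in [1].

**Comparison with related work.** The exponent of $\Delta$ is familiar from [3, 4]. The new issue is the dimension. All support values here are determined by one $d$-dimensional parameter, so the instances of [3, 5], which perturb set values separately, are unavailable. Lower bounds for nonsmooth functionals, such as those of Cai and Low [7], assume a fixed design. Their product priors can be told apart by measuring a few coordinates accurately.

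We borrow several ideas. The choice between learning costly prefixes and searching among full supports appears in [5]. Our final rewards form a standard multi-task bandit [2, 6]. Hiding a message in a random code goes back to Wyner [8] and Han and Verdú [9]. Inequality (5) is a form of the Bayesian mixture bound of Kakade and Ng [10]. Determinant doubling is used in [11], and hiding a set from an oracle in [12].

**Notations.** $\mathbb B^d$ is the Euclidean unit ball, $\|\cdot\|$ is its norm, and $\|y\|_V^2=y^\top Vy$. The vector $x(S)$ agrees with $x$ on $S$ and vanishes elsewhere. We write $e_i$ for a standard basis vector, $\mathbf 1_S$ for an indicator vector, and TV for total variation distance. The letter $c$ denotes a positive absolute constant that may change between occurrences.

## 2 Problem Formulation

In round $t$, the learner plays $x_t\in\mathcal X$ with $\|x_t\|_0\le H<d$ and observes $Y_t=\theta^\top x_t+\xi_t$.

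**Assumption 1.** The set $\mathcal X\subseteq\mathbb B^d$ is compact and contains $0$. Moreover $\|\theta\|\le1$, and the $\xi_t$ are independent standard Gaussians.

Define the *slice* $\mathcal X(S)=\{x\in\mathcal X:\operatorname{supp}x\subseteq S\}$ and its value $h(S;\theta)=\max_{x\in\mathcal X(S)}\theta^\top x$. Greedy starts from $G=\emptyset$ and, $H$ times, adds the coordinate $i\notin G$ that maximizes $h(G\cup\{i\};\theta)$. Its output is $S^G$. The *greedy gap* is the smallest difference between the best and second-best candidate over these steps. As in [1], the regret is
$$R_T^G=T\,h(S^G;\theta)-\sum_{t=1}^T\theta^\top x_t .$$
Upper bounds on $R_T^G$ also bound the $\alpha$-regret of [1]. When $S^G$ is optimal, $R_T^G$ is the ordinary regret.

A learner has *budget* $Q$ if it accesses $\mathcal X$ only by inspecting supports of size at most $H$, and never inspects more than $Q$ of them. Inspecting $S$ reveals all of $\mathcal X(S)$ and allows its actions to be played. All other computation is free. The algorithms of [1] access $\mathcal X$ in this way. Budget $\infty$ means that $\mathcal X$ is known.

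Let $\mathcal I_\Delta$ be the set of instances that satisfy Assumption 1 and have greedy gap at least $\Delta$. Put
$$\mathfrak R_Q=\inf_{\text{learners with budget }Q}\ \sup_{\mathcal I_\Delta}\ \mathbb E R_T^G,\qquad W=\frac{d+H^2}{\Delta^2}.$$

**Assumption 2.** $H\ge H_0$ for a sufficiently large absolute constant $H_0$. Also $d\ge2H$, $T\ge dH$ and $0<\Delta\le1/(400H)$.

Every greedy step gains at least $\Delta$, so $\Delta\le1/H$ always holds. The last condition therefore loses only a constant factor.

**Roadmap.** Sections 3 and 4 give the upper bounds. Section 5 constructs the hard instances and gives the lower bounds.

## 3 General Compact Action Sets

**Key ideas.** The candidates in a greedy step share all coordinates but one. We write each action in $\mathcal X(G\cup\{i\})$ as a multiple of one *pivot* $b_i$ plus a *residual* supported on $G$. A pivot's reward is a single number and needs accuracy $\Delta$. Residuals need accuracy $\Delta/\sqrt H$, but they all lie in one $H$-dimensional space.

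### 3.1 Two-Scale Greedy Algorithm

**Algorithm 1.** The input is a confidence level $\delta\in(0,1)$, and all choices follow a fixed deterministic rule. Set $G=\emptyset$. For phases $p=1,2,\dots$:

0. *Reset.* Put
$$\varepsilon=2^{-p},\quad \varepsilon'=\frac{\varepsilon}{\sqrt{40pH}},\quad \ell=\log\frac{6dHp^2}{\delta},\quad m=\Big\lceil\frac{2\ell}{\varepsilon^2}\Big\rceil,\quad m'=\Big\lceil\frac{5(2H+4\ell)}{\varepsilon^2}\Big\rceil .$$
Set $V=\varepsilon^2I_d$ and $z=0$. For $i\notin G$, set $b_i=\varepsilon'e_i$ and $\beta_i=0$. These initial pivots are dummies: "playing" one takes no round and returns $0$.

1. *Pivots.* For each $i\notin G$, find $x\in\mathcal X(G\cup\{i\})$ maximizing $|x_i|$. If $|x_i|>2|(b_i)_i|$, set $b_i=x$, play it $m$ times, and let $\beta_i$ be the mean reward. Every $x\in\mathcal X(G\cup\{i\})$ now has the form
$$x=a\,b_i+y,\qquad a=x_i/(b_i)_i\in[-2,2],\quad \operatorname{supp}y\subseteq G,\quad\|y\|\le3. \tag{1}$$

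2. *Residuals.* While some pair $(i,x)$ has $\|y\|_{V^{-1}}>1$ in (1), play $x$ and $b_i$ each $m'$ times. With mean rewards $\bar Y_x$ and $\bar Y_b$, add $yy^\top$ to $V$ and $(\bar Y_x-a\bar Y_b)y$ to $z$.

3. *Test.* Let $\hat h_i$ be the maximum of $a\beta_i+y^\top V^{-1}z$ over $x\in\mathcal X(G\cup\{i\})$. If no $\hat h_i$ exceeds all the others by more than $10\varepsilon$, start the next phase. Otherwise add that $i$ to $G$. Then output $G$ if $|G|=H$, and return to step 1 if not.

### 3.2 Regret Analysis for Algorithm 1

**Theorem 1 (Support Recovery).** *Algorithm 1 has budget $dH$. On every instance in $\mathcal I_\Delta$, with probability at least $1-\delta$, it outputs $S^G$ within*
$$O\Big(\frac{d\,\ell_0^2+H^2\ell_0}{\Delta^2}\Big)\ \text{rounds},\qquad \ell_0=\log\frac d{\delta\Delta}.$$

*Proof Sketch.* A new pivot doubles its $i$-th entry, and a new residual doubles $\det V$. A phase therefore measures $\tilde O(d)$ pivots and $\tilde O(H)$ residuals. Ridge regression on the residuals makes every $\hat h_i$ accurate to $5\varepsilon$. See Appendix A.

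**Theorem 2 (Regret Upper Bounds).** *Under Assumption 2, for every $Q\ge dH$,*
$$\mathfrak R_Q=\tilde O\big(H\sqrt T+\min\{T,W\}\big),\qquad \mathfrak R_\infty=\tilde O\big(H\sqrt T+\min\{\sqrt{dHT},W\}\big).$$
*Here $\tilde O$ hides powers of $\log T$. Neither learner needs to know $\Delta$.*

## 4 Action Sets with a Lipschitz Optimizer

A simpler procedure works when coordinate actions are available. Say that $\mathcal X$ is *$L$-regular* if, for every $|S|\le H$, the maximizer of $u^\top x$ over $\mathcal X(S)$ is a unique, $L$-Lipschitz function of the unit vector $u\in\mathbb R^S$. This is the condition used for APSEE-G in [1], imposed also on smaller supports. The value $L=\infty$ imposes nothing.

**Proposition 1 (Recovery under Regularity).** *Consider an instance in $\mathcal I_\Delta$ with $\Delta$ known. Suppose $\mathcal X$ contains every $e_i/4$ and is $L$-regular for a known $L\in[1,\infty]$. Then $S^G$ can be found with probability at least $1-\delta$ using $dH$ evaluations of $h$ and*
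$$O\Big(\frac{d+H\min\{H,L\}}{\Delta^2}\log\frac d\delta\Big)\ \text{rounds}.$$

The proof is in Appendix B. For bounded $L$, as on well-conditioned ellipsoids, the warm-up takes $\tilde O(d/\Delta^2)$ rounds. The next section shows that general sets need the additional $H^2/\Delta^2$.

## 5 Lower Bound

### 5.1 Codes That Fool Adaptive Measurements

The *transcript* of a policy consists of its random seed and its rewards. These determine its actions. Its *energy* on a coordinate set $Z$ is $\sum_t\|x_t(Z)\|^2$.

**Lemma 1 (Indistinguishable Codes).** *Let $n$ be sufficiently large and $M\le e^{n/40}$. There are disjoint nonempty sets $\mathcal C_1,\dots,\mathcal C_M\subset\{\pm1\}^n$ with the following properties.*

*(i) Distinct words $u,u'$ in their union satisfy $u^\top u'\le n/2$.*

*(ii) Fix $\theta^0$, a set $B$ of $n$ coordinates, and $\mu,\Gamma>0$. Let $\theta=\theta^0+\mu u/\sqrt n$, with $u$ placed on $B$. Consider any finite-horizon policy whose energy on $B$ never exceeds $\Gamma$. For every $v$, its transcript laws under $u\sim\mathrm{Unif}(\mathcal C_v)$ and $u\sim\mathrm{Unif}\{\pm1\}^n$ are within total variation distance*
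$$\exp\big(\mu\sqrt\Gamma-n/100\big).$$

*Proof Sketch.* However the actions are chosen, the log-likelihood is quadratic in $u$. A random code approximates the measure of every quadratic threshold set at once. The likelihood is also dominated, on every transcript, by $e^{\mu\sqrt\Gamma}$ times a single probability density. See Appendix C.1.

**Corollary (Value Estimation).** *For large $n$, there is a convex body $\frac12\mathbb B^n\subseteq\mathcal Z\subseteq\mathbb B^n$ with the following property. For $\varepsilon\le1/5$, estimating $\max_{x\in\mathcal Z}\theta^\top x$ to accuracy $\varepsilon$, with probability $2/3$ for every $\|\theta\|\le1$, requires $\Omega(n^2/\varepsilon^2)$ adaptive measurements from $\mathbb B^n$.*

This many measurements suffice to estimate all of $\theta$ to accuracy $\varepsilon$. The saving found in [6] therefore disappears for a body within a factor two of the ball.

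### 5.2 Hard Instances

We make greedy spell out a hidden word $w$, drawn uniformly from $[K]^k$. Put $\mu=16\Delta$ and $n=\lfloor H/2\rfloor$. Take $1\le k\le H/8$ and $K\ge64$ with $kK\le d/4$. Choose the following distinct coordinates:

- an *anchor* $o$ and a block $B$ of size $n$;
- *forks* $f_{j,i}$ and *gains* $g_{j,i}$, for $j\in[k]$ and $i\in[K]$;
- $H-1-n-2k$ padding coordinates.

There are at most $H+d/2\le d$ of them. Each word $v\in[K]^k$ defines a sequence of length $H$,
$$\pi(v)=(o,\ B,\ f_{1,v_1},\dots,f_{k,v_k},\ g_{1,v_1},\dots,g_{k,v_k},\ \text{padding}),$$
where $B$ and the padding are listed in a fixed order. The nonempty prefixes of these sequences are the *nodes* of a tree, and the full sequences are its *leaves*. We identify a node with its set of coordinates.

The leaf $\pi(v)$ *carries* the vector
$$x^v=\frac34e_o+\frac1{2\sqrt k}\sum_{j=1}^ke_{g_{j,v_j}} .$$
A node of length $l<H$ carries the vectors $\big(\frac14+3\mu(l-1)\big)e_o+y$, where $y=0$ unless the node ends in a fork. The parameter is
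$$\theta=\frac12e_o+\vartheta+\nu\sum_{j=1}^ke_{g_{j,w_j}},\qquad 0\le\nu\le2^{-9}\sqrt{kK/T}.$$
Three families specify the remaining data, including a coordinate set $Z$ and an energy level $\Gamma$.

**Family A (sparse signal).** A node ending in $f_{j,i}$ has $y=\frac12e_{f_{j,i}}$. Set $\vartheta=\mu\sum_je_{f_{j,w_j}}$. Let $Z$ be the set of forks and $\Gamma=2^{-18}kK/\mu^2$.

**Family B (coded signal).** Require $K^k\le e^{n/40}$, and index the codes of Lemma 1 by words. At a node ending in $f_{j,i}$, let $y$ range over the vectors
$$\frac{\mathbf 1_B+u'}{4\sqrt n},\qquad u'\in\bigcup_{v:\,v_j=i}\mathcal C_v ,$$
placed on $B$. Set $\vartheta=\mu u/\sqrt n$ on $B$, with $u$ uniform in $\mathcal C_w$. Let $Z=B$ and $\Gamma=(n/(200\mu))^2$.

**Family C (known support).** Take $K=64$ and $k=\lfloor(H-1)/64\rfloor$. Here there is no block, there are no forks, and $kK\le d/4$ is not required. The tree is a single path of length $H$ that lists $o$, all the gains, and padding. Every $\pi(v)$ denotes its one leaf, which carries all the $x^v$. Set $\vartheta=0$, $Z=\emptyset$ and $\Gamma=\infty$.

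For a small $0<\tau\le\Delta/4$, define
$$\mathcal X=\operatorname{conv}\Big(\{0\}\cup\{e_i/4:i\in[d]\}\cup\big\{x+\tau\mathbf 1_\pi/\sqrt H:\ \text{node }\pi\text{ carries }x\big\}\Big). \tag{2}$$
We call the listed points *generators*. The $\tau$-term makes a node's generator available only on supports that contain the whole node. The set $\mathcal X$ does not depend on $w$. It satisfies the exploration assumption of [1] with $\lambda_0=\lambda_H=1/16$.

**Lemma 2 (Greedy Follows the Word).** *These instances satisfy Assumption 1 and have greedy gap at least $3\Delta/2$. Their greedy support is $\pi(w)$, and it is optimal. The same holds if all other leaves are deleted.*

**Lemma 3 (The Letters Stay Hidden).** *Fix a policy that plays at most $T$ actions in $\mathbb B^d$ and whose energy on $Z$ never exceeds $\Gamma$. Let $P$ be the joint law of $w$ and the transcript. There are laws $P^1,\dots,P^k$ with*
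$$\frac1k\sum_{j=1}^k\mathrm{TV}(P,P^j)\le\frac1{16}$$
*such that, under $P^j$, the letter $w_j$ is uniform given the transcript and the other letters.*

### 5.3 Regret Lower Bounds

**Theorem 3 (Unrestricted Learners).** *Under Assumption 2,*
$$\mathfrak R_\infty\ge c\Big(H\sqrt T+\min\Big\{\sqrt{\frac{dHT}{\log d}},\ \frac{d+H^2}{\Delta^2}\Big\}\Big).$$

*Proof Sketch.* Each unit of energy on $Z$ costs constant regret. A learner that spends less than $\Gamma$ misses most letters of $w$, and so loses most of the reward on the gains. Families A, B and C supply the terms $d/\Delta^2$, $H^2/\Delta^2$ and $H\sqrt T$, respectively. See Appendix C.4, which also extends the bound to smooth convex sets.

**Corollary 1 (Optimal Warm-up).** *Let $d,H,\Delta$ satisfy Assumption 2.*

*(i) Finding $S^G$ with probability $1/2$ on all of $\mathcal I_\Delta$ requires $cW$ rounds.*

*(ii) Let $T=\lceil W^2\log d/(dH)\rceil$ and $\lambda\le c\sqrt{d/(H\log d)}$. If a learner satisfies $\mathbb ER_T^G\le\lambda H\sqrt T+C_{\rm gap}$ on all of $\mathcal I_\Delta$, then $C_{\rm gap}\ge cW$.*

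Part (ii) applies to every bound of the form $\tilde O(H\sqrt T)+C_{\rm gap}$, provided $d/H$ exceeds a polylogarithmic factor.

An unrestricted learner can avoid the gap by paying $\sqrt{dHT}$. Our last result shows that this requires exponential search. Define
$$Q_0=d^{H/40}\ \text{ if }H^2\le d,\qquad Q_0=2^{\lfloor H/400\rfloor}\ \text{ if }H^2>d.$$
Assumption 2 ensures $Q_0\ge dH$.

**Theorem 4 (Learners with a Budget).** *Under Assumption 2, for every $Q\le Q_0$,*
$$\mathfrak R_Q\ge c\big(H\sqrt T+\min\{T,W\}\big).$$

*Proof Sketch.* Delete all leaves except $\pi(w)$. The learner then loses a constant per round until it inspects that support. A short list containing $w$ would narrow down most letters of $w$, contrary to Lemma 3. See Appendix C.5.

For $\Delta\le\sqrt{(d+H^2)/T}$, this bound is linear in $T$.

## 6 Conclusion

We determined the minimax regret against the greedy support up to logarithmic factors. The warm-up term of [1] improves from $d^2/\Delta^2$ to $(d+H^2)/\Delta^2$, and this is optimal. A sublinear gap-independent bound exists only for learners that inspect exponentially many supports, and its best rate is $\sqrt{dHT}$. Our lower bounds apply to greedy regret and ordinary regret, but we make no such claim for the weaker $(1-e^{-\gamma})$-regret of [1]. The exact logarithmic factors and the minimax regret for bounded $L$ remain open.

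---

**Organization of the Appendix.** Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 1

The set $G$ only grows, and only supports $G\cup\{i\}$ are inspected. This gives the budget.

Condition on the history at the start of phase $p$, and suppose $G$ is a prefix of the true greedy sequence. Consider the *ideal run* of this phase, in which step 3 always adds the true greedy coordinate. Its actions do not depend on its rewards.

*Step 1: Length of a phase.* Each pivot is replaced at most $\log_2(1/\varepsilon')$ times. Suppose $N$ residuals have been added. All are supported on $S^G$, and each at least doubles the determinant of the corresponding $H\times H$ block of $V$. Bounding the determinant by the trace gives
$$2^{N/H}\le1+9\cdot4^p\,N/H .$$
The function $(2^s-1)/s$ is increasing and exceeds $9\cdot4^p$ at $s=10p$. Hence $N\le10pH$. The phase takes at most $dm\log_2(1/\varepsilon')+20pHm'$ rounds.

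*Step 2: Accuracy.* A real pivot satisfies $|\beta_i-\theta^\top b_i|\le\varepsilon$ except with probability $2e^{-\ell}$. A dummy always satisfies it.

At any test, let the rows of $D$ be the residuals added so far. Then $V=\varepsilon^2I+D^\top D$ and $z=D^\top(D\theta+r+\zeta)$. The bias $r$ comes from dummy pivots. Its entries are at most $2\varepsilon'$ in magnitude, so $\|r\|\le\varepsilon$. The entries of $\zeta$ are independent centered Gaussians of variance at most $5/m'$.

The matrix $DV^{-1}D^\top$ has rank at most $H$ and norm at most one. Therefore
$$\|V^{-1}z-\theta\|_V\le\varepsilon^2\|\theta\|_{V^{-1}}+\|r\|+\|D^\top\zeta\|_{V^{-1}}\le2\varepsilon+\|D^\top\zeta\|_{V^{-1}},$$
and $\|D^\top\zeta\|^2_{V^{-1}}$ is stochastically dominated by $(5/m')\chi^2_H$. Since $\mathbb Ee^{\chi_H^2/4}=2^{H/2}$, we have $\Pr(\chi^2_H>2H+4\ell)\le e^{-\ell}$. So the displayed error is at most $3\varepsilon$ except with probability $e^{-\ell}$.

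There are at most $dH$ real pivots and $H$ tests. All these bounds hold except with probability $3dHe^{-\ell}=\delta/(2p^2)$. At a test, every decomposition (1) has $|a|\le2$ and $\|y\|_{V^{-1}}\le1$. Hence
$$|\hat h_i-h(G\cup\{i\};\theta)|\le2\varepsilon+3\varepsilon=5\varepsilon .$$

*Step 3: Conclusion.* On this event, a test can only select the true greedy coordinate. Driven by the same noise, the real phase is therefore an initial part of the ideal run. If $\varepsilon<\Delta/20$, every test selects a coordinate, so the last phase has $2^p\le40/\Delta$. The failure probabilities sum to less than $\delta$. Summing Step 1 over the phases gives the stated number of rounds. ∎

### A.2 Proof of Theorem 2

We use the following result ([2, Theorem 22.1]; see also [13]). For $N$ actions in $\mathbb R^s$ with mean rewards in $[-1,1]$ and standard Gaussian noise, phased elimination has expected regret $O(\sqrt{sT\log(NT)})$.

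A slice on at most $H$ coordinates has a $1/T$-net of size at most $(3T)^H$. Running phased elimination on this net gives regret $O(H\sqrt{T\log T})$ against the slice. Running it on the union of all such nets gives regret $O(\sqrt{dHT\log T})$ against the best sparse action.

Let $N_0$ be the bound of Theorem 1 for $\delta=1/T$. Run Algorithm 1, and then phased elimination on the slice it returns. The expected regret is at most $2\min\{T,N_0\}+O(H\sqrt{T\log T})$.

With budget $\infty$, abandon Algorithm 1 if it is unfinished after $\lceil\sqrt{dHT}\rceil$ rounds, and use the union of the nets instead. On the event of Theorem 1, this happens only if $N_0\ge\sqrt{dHT}$. The expected regret is thus $O(\sqrt{\log T})\,(H\sqrt T+\min\{\sqrt{dHT},N_0\})$.

Finally, $N_0=O(W\log^2T)$ whenever $W\le T$. If $W>T$, use the other term in each minimum. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Proposition 1

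Let $\ell=\log(6dH/\delta)$. By playing $e_i/4$, estimate every $\theta_i$ with variance at most $\Delta^2/(128\ell)$. Run greedy on the current estimates. Whenever a coordinate is added, estimate it afresh with variance at most
$$s^2=\frac{\Delta^2}{128\,\ell\min\{H,L\}} .$$
This uses the stated numbers of rounds and evaluations.

As in Appendix A.1, it suffices to analyze the run that follows the true greedy sequence. For a candidate $S=G\cup\{i\}$, let $\phi$ be the estimation error on $G$, and fix a maximizer $x_S$ of $\theta^\top x$ over $\mathcal X(S)$. By a union bound over at most $3dH$ Gaussian variables, with probability at least $1-\delta$:

- every initial estimate is within $\Delta/8$;
- every fresh estimate is within $s\sqrt{2\ell}$;
- every candidate satisfies $|\phi^\top x_S|\le s\sqrt{2\ell}\le\Delta/8$.

The function $h(S;\cdot)$ is $1$-Lipschitz, so the error in coordinate $i$ changes it by at most $\Delta/8$. If $H\le L$, then also $\|\phi\|\le\Delta/8$.

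Now suppose $L<H$ and $G\ne\emptyset$. Every greedy step gains at least $\Delta$, so $\|\theta(S)\|\ge h(G;\theta)\ge|G|\Delta>\|\phi\|$. Let $x_S'$ be the maximizer for $\theta+\phi$. Regularity gives $\|x'_S-x_S\|\le2L\|\phi\|/\|\theta(S)\|$. The difference $h(S;\theta+\phi)-h(S;\theta)$ lies between $\phi^\top x_S$ and $\phi^\top x'_S$. Its magnitude is therefore at most
$$\frac\Delta8+\frac{2L\cdot2\ell s^2|G|}{|G|\Delta}=\frac\Delta8+\frac\Delta{32}.$$
In all cases each candidate value has error below $\Delta/2$, so every choice is correct. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Lemma 1 and the Value Estimation Corollary

*Step 1: Choice of the codes.* For each code, draw $N=\lceil e^{n/40}\rceil$ independent uniform words. By Hoeffding's inequality, some pair of draws has inner product above $n/2$ with probability at most $\frac12(MN)^2e^{-n/8}\le2e^{-n/40}$. Otherwise all draws are distinct and (i) holds.

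Call $A\subseteq\{\pm1\}^n$ *quadratic* if $A=\{u:q(u)>0\}$ for a polynomial $q$ of degree at most two. On the cube, these polynomials form a space of dimension at most $n^2$. Quadratic sets thus have VC dimension at most $n^2$. By Sauer's lemma there are at most $(2^n+1)^{n^2}\le e^{n^3}$ of them.

Hoeffding's inequality and a union bound show that
$$\Big|\frac{|\mathcal C_v\cap A|}{N}-\frac{|A|}{2^n}\Big|\le e^{-n/100}\quad\text{for all }v\text{ and all quadratic }A, \tag{3}$$
except with probability $2Me^{n^3}\exp(-2e^{n/200})$. Here draws are counted with multiplicity. For large $n$, we can therefore fix codes satisfying both (i) and (3).

*Step 2: A dominating density.* For $\phi\in\mathbb R^B$, the likelihood ratio of the transcript under $\theta^0+\phi$ relative to $\theta^0$ is
$$\Lambda(\phi)=\exp\big(z^\top\phi-\tfrac12\phi^\top V\phi\big). \tag{4}$$
Here $z=\sum_t(Y_t-x_t^\top\theta^0)x_t(B)$ and $V=\sum_tx_t(B)x_t(B)^\top$, so $\operatorname{tr}V\le\Gamma$.

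Let $\bar\Lambda$ be the average of $\Lambda$ over $\mathcal N(0,s^2I)$, with $s^2=\mu/\sqrt\Gamma$. Its expectation under $\theta^0$ is one. Change the averaging measure to $\mathcal N(\phi,s^2I)$ and apply Jensen's inequality:
$$\log\bar\Lambda\ge\mathbb E_{\phi'\sim\mathcal N(\phi,s^2I)}\log\Lambda(\phi')-\frac{\|\phi\|^2}{2s^2}=\log\Lambda(\phi)-\frac{s^2}2\operatorname{tr}V-\frac{\|\phi\|^2}{2s^2}.$$
Hence, on every transcript,
$$\Lambda(\phi)\le e^{\mu\sqrt\Gamma}\,\bar\Lambda\qquad\text{whenever }\|\phi\|\le\mu. \tag{5}$$

*Step 3: Comparing the mixtures.* Fix a transcript. By (4), the superlevel sets of $u\mapsto\Lambda(\mu u/\sqrt n)$ are quadratic. By (5), they are empty above level $e^{\mu\sqrt\Gamma}\bar\Lambda$. Integrating (3) over the levels gives
$$\big|\mathbb E_{u\in\mathcal C_v}\Lambda(\mu u/\sqrt n)-\mathbb E_{u\in\{\pm1\}^n}\Lambda(\mu u/\sqrt n)\big|\le e^{\mu\sqrt\Gamma-n/100}\,\bar\Lambda .$$
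The two averages are the densities of the two transcript laws. Taking expectations under $\theta^0$ proves (ii). ∎

*Proof of the corollary.* Take $\mathcal Z=\operatorname{conv}(\frac12\mathbb B^n\cup\mathcal C_1/\sqrt n)$ and $\theta=\mu u/\sqrt n$ with $\mu=5\varepsilon$. By (i), the optimal value is $\mu$ for $u\in\mathcal C_1$ and $\mu/2$ for $u\in\mathcal C_2$. These differ by more than $2\varepsilon$. An estimator using $N$ measurements thus forces the two transcript laws to be at distance at least $1/3$. By (ii), $1/3\le2\exp(5\varepsilon\sqrt N-n/100)$, which gives $N=\Omega(n^2/\varepsilon^2)$. ∎

### C.2 Proof of Lemma 2

We have $\mu H\le1/25$, and $k\nu^2\le2^{-18}$ because $T\ge dH$. Hence $\|\theta\|\le1$, and $|\theta_i|\le1/4$ for $i\ne o$. Every $y$ has norm at most $1/2$, and every carried vector has norm at most $\sqrt{13}/4$. So $\mathcal X\subseteq\mathbb B^d$.

All generators are nonnegative. Therefore $\mathcal X(S)$ is the convex hull of the generators supported in $S$. A generator of the node $\pi$ has support exactly $\pi$.

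Let $\operatorname{val}(\pi)$ be the largest value of $\theta^\top x$ over vectors $x$ carried by $\pi$. Since $|\theta^\top y|\le\mu/2$, a node of length $l<H$ satisfies
$$\Big|\operatorname{val}(\pi)-\frac18-\frac32\mu(l-1)\Big|\le\frac\mu2 .$$
In particular its value is at most $1/4$, whereas leaves have value at least $3/8$. So every node beats every shorter node by at least $\mu/2\ge2\Delta$.

Only nodes ending in a fork have siblings. In Family A, the prefix of $\pi(w)$ ending in $f_{j,w_j}$ beats its siblings by $\mu/2$. In Family B,
$$\theta^\top y=\frac{\mu\,(u^\top\mathbf 1_B+u^\top u')}{4n}.$$
That prefix may use $u'=u$, while its siblings only have words with $u^\top u'\le n/2$. It therefore beats them by at least $\mu/8=2\Delta$.

Greedy first selects $o$, because $h(\{o\};\theta)\ge1/8$ and every other singleton has value at most $1/16$. Suppose it has selected the first $l-1$ coordinates of $\pi(w)$, and let $\pi$ be the prefix of length $l$. The correct next coordinate gives value at least $\operatorname{val}(\pi)-\tau$. Any other candidate support contains only shorter nodes and possibly a sibling of $\pi$. The generators $0$ and $e_i/4$ have value at most $1/8$, the value of the root. So that candidate has value at most $\operatorname{val}(\pi)-2\Delta+\tau$. The gap is at least $2\Delta-2\tau\ge3\Delta/2$, and induction gives $S^G=\pi(w)$.

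Both $\theta^\top x^v$ and $\theta^\top\mathbf 1_{\pi(v)}$ are maximized at $v=w$, so $\pi(w)$ is optimal. Deleting other leaves affects none of these arguments. ∎

### C.3 Proof of Lemma 3

In Family B, first replace $u$ by a uniform sign vector independent of $w$. Lemma 1, applied conditionally on $w$, shows that this changes $P$ by at most $e^{-n/200}\le1/32$. Let $P'$ be the resulting law. In the other families let $P'=P$.

Define
$$U_j=\sum_t\sum_{i=1}^K\Big(\mu^2(x_t)_{f_{j,i}}^2+\nu^2(x_t)_{g_{j,i}}^2\Big).$$
Here and below, the fork term is present only in Family A. The choices of $\Gamma$ and $\nu$ give $\sum_jU_j\le2^{-17}kK$. So on every transcript, at most $k/64$ indices have $U_j>2^{-11}K$.

Modify the policy to play $0$ from the first round in which the running value of $U_j$ would exceed $2^{-11}K$. Let $\tilde P^j$ be the resulting law. Coupling the two runs gives $\mathrm{TV}(P',\tilde P^j)\le P'(U_j>2^{-11}K)$. The average of these distances over $j$ is at most $1/64$.

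Let $P^j$ be the law for the same modified policy after the terms $\mu e_{f_{j,w_j}}$ and $\nu e_{g_{j,w_j}}$ are deleted from $\theta$. The parameter no longer involves $w_j$, so $w_j$ is uniform given the transcript and the other letters. The chain rule for relative entropy, applied conditionally on $w$ and $u$, yields
$$\mathrm{KL}(P^j\|\tilde P^j)\le\frac12\mathbb E^j\sum_t\Big(\mu(x_t)_{f_{j,w_j}}+\nu(x_t)_{g_{j,w_j}}\Big)^2\le\frac{\mathbb E^jU_j}K\le2^{-11},$$
where the actions are those of the modified policy. Pinsker's inequality gives $\mathrm{TV}(P^j,\tilde P^j)\le1/64$. The three distances add up to at most $1/16$ on average over $j$. ∎

### C.4 Proofs of Theorem 3 and Corollary 1

Take $\nu=2^{-9}\sqrt{kK/T}$ in any of the three families.

*Step 1: Regret of one action.* Write $x\in\mathcal X$ as a convex combination of generators, using the weight vector of least norm. Let $\lambda(x)$ be the total weight of the generators that do not belong to a leaf. Let $q_j(x,i)$ be the total weight of the leaf generators built from vectors $x^v$ with $v_j=i$. The value bounds in Appendix C.2 give
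$$\theta^\top x\le\frac38-\frac{\lambda(x)}8+\frac\nu{2\sqrt k}\sum_jq_j(x,w_j)+\tau,\qquad h(S^G;\theta)\ge\frac38+\frac{\nu\sqrt k}2-\tau .$$
Moreover, every $x^v$ vanishes on $Z$. Hence
$$h(S^G;\theta)-\theta^\top x\ge\frac{\lambda(x)}8+\frac\nu{2\sqrt k}\sum_j\big(1-q_j(x,w_j)\big)-2\tau,\qquad \|x(Z)\|^2\le\lambda(x)+\tau. \tag{6}$$

*Step 2: Two cases.* Couple the learner with a stopped copy, which plays $0$ from the first round in which its energy on $Z$ would exceed $\Gamma$. Let $\mathcal A$ be the event that this happens.

If $\Pr(\mathcal A)\ge1/2$, then (6) gives $\mathbb ER^G_T\ge\Gamma/16-3\tau T$.

Otherwise, let $\bar q_j=\frac1T\sum_tq_j(x_t,w_j)\in[0,1]$ for the stopped copy. Since $\sum_iq_j(x,i)\le1$, its mean under $P^j$ is at most $1/K$. Lemma 3 gives $\frac1k\sum_j\mathbb E\bar q_j\le1/K+1/16\le1/8$. The two learners agree off $\mathcal A$, so (6) gives
$$\mathbb ER_T^G\ge\frac{\nu T\sqrt k}2\Big(\frac12-\frac18\Big)-2\tau T .$$
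For sufficiently small $\tau$, both cases yield
$$\mathbb ER_T^G\ge c\min\{\Gamma,\ k\sqrt{KT}\}. \tag{7}$$

*Step 3: Choice of parameters.*

- If $H^2\le d$, use Family A with $k=\lfloor H/8\rfloor$ and $K=\lfloor d/(4k)\rfloor\ge\sqrt d$. Then $\Gamma\ge cW$ and $k\sqrt{KT}\ge c\sqrt{dHT}$.
- If $H^2>d$, use Family B with $k=\lfloor n/(40\log d)\rfloor$ and $K=\lfloor d/(4k)\rfloor$. For $H\ge H_0$ we have $k\ge1$, $K\ge64$ and $K^k\le d^k\le e^{n/40}$. Then $\Gamma\ge cW$ and $k\sqrt{KT}\ge c\sqrt{dHT/\log d}$.
- In Family C the event $\mathcal A$ is empty, and (7) gives $cH\sqrt T$.

The larger of two lower bounds is at least half their sum. This proves Theorem 3. ∎

*Smooth sets.* The body $\mathcal X+\rho\mathbb B^d$ has a $C^1$ boundary and contains $0$ in its interior. As $\rho\downarrow0$, its slices decrease to those of $\mathcal X$, so their values converge. Only finitely many supports and parameters occur. For small $\rho$, the body therefore lies in $\mathbb B^d$ and has the same greedy supports, with gap at least $\Delta$. Applying Step 1 to the nearest point of $\mathcal X$ gives (6) with $\tau+\rho$ in place of $\tau$. Thus Theorem 3 also holds for smooth convex action sets.

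*Proof of Corollary 1.* For (i), use Family A or B as in Step 3, with $\nu=0$. A procedure that takes at most $\Gamma$ rounds satisfies the hypothesis of Lemma 3. On average over $j$, it guesses $w_j$ with probability at most $1/8$. But $S^G$ determines all of $w$.

For (ii), the chosen horizon satisfies $T\ge dH$ and $W\le\sqrt{dHT/\log d}\le\sqrt2\,W$. Theorem 3 gives regret at least $c_1W$ for an absolute constant $c_1$. Also $\lambda H\sqrt T\le\sqrt2\,cW$. Take $c\le c_1/3$. ∎

### C.5 Proof of Theorem 4

The term $H\sqrt T$ follows from Theorem 3. For the other term, put $\nu=0$. If $H^2\le d$, use Family A with the parameters of Appendix C.4. Otherwise use Family B with $K=64$ and $k=\lfloor H/400\rfloor$, which satisfy $kK\le d/4$ and $K^k\le e^{n/40}$. In both cases, for $H\ge H_0$,
$$Q\le Q_0\le(K/16)^{k/2}. \tag{8}$$

*Step 1: Hiding the leaf.* Let $\mathcal X_w$ be the set (2) with every leaf except $\pi(w)$ deleted. Let $\mathcal X_\varnothing$ have all leaves deleted. Their slices agree on every support of size at most $H$ other than $\pi(w)$. The true instance is $(\mathcal X_w,\theta)$, which lies in $\mathcal I_\Delta$ by Lemma 2.

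Simulate the learner for $T'=\min\{T,\lfloor\Gamma\rfloor\}$ rounds, with rewards from $\theta$ and inspections answered from $\mathcal X_\varnothing$. This policy does not depend on $w$ and has energy at most $\Gamma$, so Lemma 3 applies. Let $\mathcal L$ be the set of words $v$ for which $\pi(v)$ is inspected. It is a function of the transcript, and $|\mathcal L|\le Q$.

*Step 2: The list usually misses $w$.* Let $N_j$ count the words of $\mathcal L$ that agree with $w$ in the first $j$ letters. Define
$$F_j=\{N_j\ge1\ \text{ and }\ N_j\ge(16/K)N_{j-1}\}.$$
Fix the transcript and all letters but $w_j$. The $K$ possible values of $N_j$ sum to $N_{j-1}$, so at most $K/16$ of them satisfy $F_j$. Hence $P^j(F_j)\le1/16$.

Suppose $w\in\mathcal L$, so that $Q\ge N_0\ge\dots\ge N_k\ge1$. If at least $k/2$ of the events $F_j$ failed, then (8) would give $N_k<Q(16/K)^{k/2}\le1$, a contradiction. Therefore
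$$P(w\in\mathcal L)\le\frac2k\sum_jP(F_j)\le2\Big(\frac1{16}+\frac1{16}\Big)=\frac14 .$$

*Step 3: Regret.* If $w\notin\mathcal L$, the real run agrees with the simulation for $T'$ rounds. Its actions in these rounds lie in $\mathcal X_\varnothing$, and each loses at least $3/8-1/4-2\tau\ge1/10$. No round has negative regret, because $S^G$ is optimal. Hence
$$\mathbb ER_T^G\ge\frac3{40}\,T'\ge c\min\{T,W\}.\qquad∎$$
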